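# Efficient Learners of $r$-of-$k$ Formulas Cannot Beat Winnow Unless Planted CSPs Are Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

An $r$-of-$k$ formula is true when at least $r$ of $k$ specified attributes, out of $d$, are true. Winnow learns these formulas with $O(rk\log(d/k))$ mistakes, while an exponential-time learner needs only $O(k\log(d/k))$. We show that the factor $r$ is the price of efficiency. Under the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala, for every fixed $r$, polynomial-time learning requires $\Omega(rk\log(d/k))$ mistakes online and $\Omega(rk\log(d/k)/\epsilon)$ examples in the batch setting. The constants are universal, the data are Boolean and noiseless, and the learner may use any hypotheses. A polynomial-arity form of the conjecture extends the result to $r=k^{\Omega(1)}$. We also prove an unconditional lower bound for low-degree tests, for all $r\le k/2$.

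**Keywords:** Winnow, threshold formulas, attribute-efficient learning, computational–statistical gaps, planted constraint satisfaction

## 1. Introduction

This paper studies how much data an efficient algorithm needs in order to learn a sparse voting rule. Identify an instance $x\in\{0,1\}^d$ with the set of its true attributes. The class of $r$-of-$k$ formulas is

$$
\mathcal C_{r,k}=\{f_S \mid S\subseteq[d],\ |S|=k\},\qquad
f_S(x)=\begin{cases}+1&\text{if }|x\cap S|\ge r,\\ -1&\text{otherwise.}\end{cases}
$$

The case $r=1$ gives monotone disjunctions, and $r=(k+1)/2$ gives sparse majorities.

Two bounds for this class go back to Littlestone (1988). The halving algorithm, which keeps track of all $\binom dk$ formulas, makes at most $k\log_2(ed/k)$ mistakes. Winnow takes linear time per example and makes $O(rk\log d)$ mistakes. The two essentially agree for disjunctions. For larger thresholds Littlestone had no lower bound comparable to that of Winnow.

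Sabato, Shalev-Shwartz, Srebro, Hsu and Zhang (2015) supplied such a bound for a convex relaxation of the class. They replaced the indicator of $S$ by an arbitrary non-negative vector of $\ell_1$-norm at most $k$, and showed that the resulting class shatters $\Omega(rk)$ points with margin one half. Fractional weights are essential there, since $\mathcal C_{r,k}$ is too small to shatter more than $k\log_2(ed/k)$ points.

For the formulas themselves, the remaining question is therefore computational. Is the factor $r$ only the cost of this particular relaxation? Could a stronger relaxation, a larger feature space, or a non-convex method exploit the fact that the weights are Boolean? Under a published conjecture about random constraint satisfaction problems (CSPs), we show that no polynomial-time method can. Our results are the following.

- Assume the conjecture of Feldman, Perkins and Vempala (2018). There is a universal $c>0$ such that, for every fixed $r$, no polynomial-time learner of $\mathcal C_{r,k}$ has mistake bound $c\,rk\ln(d/k)$ or sample complexity $c\,rk\ln(d/k)/\epsilon$. This holds whenever $d/k\to\infty$ and $d\le\mathrm{poly}(k)$, even if the degree of the running time depends on $r$. Thus Winnow is optimal up to a universal constant. See Theorem 5(a) in Section 4.
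- If the conjecture holds for clauses of small polynomial arity, the same bounds hold for $r$ up to a fixed power of $k$. Efficient learning of sparse majorities then needs $k^{1+\Omega(1)}$ examples. See Theorem 5(b) and Corollary 12 in Section 4.
- With no assumption, for all $r\le k/2$ and $d\ge k^4$, tests of degree $D$ need $\Omega(k\min\{r,k/D\}\log d)$ examples to tell realizable labels from random ones. For majorities this is $k^2\log(d)/D$. See Theorem 13 in Section 5. For thresholds close to $k/2$, the nearly tight bound is proved only in this restricted model.

### 1.1 Related Prior Work

Decatur, Goldreich and Ron (1999) and Servedio (2000) showed that efficient learning can need more examples than inefficient learning, using classes built from cryptographic primitives. Daniely, Linial and Shalev-Shwartz (2013) proved such a gap for a natural problem, agnostic learning of halfspaces over sparse *instances*. That problem is easy in the separable case. Our gap concerns sparse *weights*, and holds for separable data. We follow Daniely et al. (2013, 2014) in using a learner to distinguish realizable labels from random labels.

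The closest results concern improper sparse linear regression with Gaussian covariates. Kelner, Koehler, Meka and Rohatgi (2024) and Buhai, Ding and Tiegel (2024) give evidence for a gap between $k$ and $k^2$ samples. They reduce from sparse principal component analysis with a negative spike, whose hardness is supported by low-degree calculations. Section 5 is a Boolean counterpart of those calculations. Their reductions do not directly give the bound for $\mathcal C_{r,k}$, because rounding $k$ real covariates to bits adds noise of order $\sqrt k$ to a margin of order one.

The conjecture we use generalizes the hardness of noisy 3-XOR. Feldman et al. (2018) prove a version of it for statistical query algorithms, and Barak, Kindler and Steurer (2013) propose closely related hypotheses. Kothari, Mori, O'Donnell and Witmer (2017) prove sum-of-squares lower bounds for the corresponding refutation problem.

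## 2. Notations and Definitions

We write $[d]=\{1,\dots,d\}$, $[a]_+=\max\{a,0\}$, and $|v|$ for the number of ones in a Boolean vector $v$. A sample is a matrix $X$ with rows $X_1,\dots,X_m$, together with labels $y\in\{\pm1\}^m$. Rows are instances and columns are attributes. The sample is *realizable* if some formula in $\mathcal C_{r,k}$ labels every row correctly. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless a subscript shows otherwise.

An online learner has *mistake bound* $B$ if it makes at most $B$ mistakes in expectation on every realizable sequence. A batch learner has *sample complexity* $B$ at accuracy $\epsilon$ if, for every target formula and every distribution of instances, it uses at most $B$ examples and with probability at least $2/3$ outputs a hypothesis of error at most $\epsilon$. The hypothesis may be any circuit. Learners know $r$, $k$ and $d$.

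Throughout, $\epsilon\in(0,1/4]$ is a fixed rational number. To treat both settings together, we say that a learner has *cost* $B$ if it has mistake bound $B$ or sample complexity $B/\epsilon$. It is *efficient* if it runs in time polynomial in $d$, per round in the online case.

### 2.1 Planted Constraint Satisfaction

A *clause* of arity $K$ over $n$ variables is an ordered $K$-tuple of literals on distinct variables. Let $\mu$ be a distribution on $\{0,1\}^K$, let $\alpha\in(0,1)$, and let $\sigma$ be an assignment to the variables. A *planted clause* is drawn as follows.

1. Choose $K$ distinct variables uniformly.
2. Independently draw $z\in\{0,1\}^K$, uniformly with probability $\alpha$ and from $\mu$ otherwise.
3. Choose the signs of the literals so that their values under $\sigma$ are $z$.

In the *$(\mu,\alpha)$-problem*, an algorithm receives independent clauses. Either all are uniform, or all are planted for one unknown $\sigma$. It must decide which, with success probability at least $2/3$ in each case. We call $\mu$ *pairwise uniform* if its coordinates are unbiased and pairwise independent.

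The following is the part of Conjecture 1.5 of Feldman et al. (2018) that we need.

**Conjecture 1.** *For every fixed pairwise uniform $\mu$ and fixed $\alpha\in(0,1)$, every randomized polynomial-time algorithm for the $(\mu,\alpha)$-problem needs $\tilde\Omega(n^{3/2})$ clauses.*

We use only the consequence that $O(n\log n)$ clauses do not suffice. For growing thresholds we use the following extension, which is not stated by Feldman et al.

**Conjecture 2.** *There is a $\delta>0$ with the following property. For each $n$, let a pairwise uniform $\mu$ of arity at most $n^\delta$ and a noise rate $\alpha\ge n^{-\delta}$ be given. Then no family of polynomial-size randomized circuits solves the $(\mu,\alpha)$-problem with $n^{1+\delta}$ clauses for infinitely many $n$.*

### 2.2 Probability Tools

We use Hoeffding's inequality, and the Chernoff bound $\mathbb P[|N-\nu|\ge t]\le 2e^{-t^2/(3\nu)}$ for a binomial $N$ with mean $\nu\ge t$. Our samplers use rational probabilities of polynomial bit length, so they run exactly in expected polynomial time. Stopping them after a large polynomial number of steps adds $o(1)$ to the error of an algorithm.

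The following standard argument turns a learner into a test.

**Proposition 3.** *A learner of cost at most $m/4000$ yields a test on samples $(V,y)$ with $m$ rows, with polynomial overhead in time. The test accepts every realizable sample with probability at least $2/3$. If $y$ is uniform and independent of $V$, it accepts with probability at most $0.01+e^{-0.08m}$.*

**Proof.** We stop the learner and reject if it exceeds its time bound.

Give an online learner the rows in order, and accept if it makes at most $m/4$ mistakes. The realizable case follows from Markov's inequality. For random labels the number of mistakes is $\mathrm{Bin}(m,1/2)$, and Hoeffding's inequality applies.

Give a batch learner examples from the following distribution: a uniform labeled row with probability $4\epsilon$, and the zero vector with label $-1$ otherwise. Accept if the hypothesis errs on at most $m/4$ rows. A hypothesis of error at most $\epsilon$ is accepted.

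The learner sees at most $m/1000$ rows in expectation, so with probability at least $0.99$ it sees at most $m/10$. For random labels, its errors on the unseen rows are independent fair coins. With at least $0.9m$ such coins, Hoeffding's inequality bounds the probability of acceptance by $e^{-0.08m}$. ∎

## 3. Online Upper Bound

We first record the bound to be matched. It is a form of the analysis of Littlestone (1988), with the initialization of Sabato et al. (2015).

> **Winnow**
>
> **parameters:** $\theta=r-\frac12$, $\eta=1/(4r)$
>
> **initialize:** $w=(k/d,\dots,k/d)$
>
> **predict:** $+1$ if $\langle w,x\rangle>\theta$, and $-1$ otherwise
>
> **after a mistake on $(x,y)$:** $w[i]\leftarrow w[i]\,e^{\eta y x[i]}$ for all $i$

**Proposition 4.** *Winnow makes at most $16rk\ln(d/k)$ mistakes on every realizable sequence.*

**Proof.** Let $f_S$ be the target, and let $\Phi=\sum_i w[i]-\sum_{i\in S}(1+\ln w[i])$. This potential is non-negative and starts at $k\ln(d/k)$. An update changes it by
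$$(e^{\eta y}-1)\langle w,x\rangle-\eta y\,|x\cap S|.$$
On a mistake, the first term is at most $(e^{\eta y}-1)\theta\le(\eta y+\eta^2)\theta$. Also $y|x\cap S|\ge y\theta+\frac12$. The change is therefore at most $\eta^2\theta-\eta/2\le-\eta/4$. ∎

An online-to-batch conversion (Littlestone, 1989) gives sample complexity $O(rk\ln(d/k)/\epsilon)$ for $d\ge2k$.

## 4. Computational Lower Bound

Our main result is that these bounds cannot be improved efficiently.

**Theorem 5.** *There is a universal $c>0$ such that the following holds. Let $d=d(k)$ be polynomially bounded and computable in time $\mathrm{poly}(k)$. In each case below, no efficient learner of $\mathcal C_{r,k}$ has cost at most $c\,rk\ln(d/k)$ for all large $k$.*

*(a) Conjecture 1 holds, $r\ge1$ is any fixed integer, and $d/k\to\infty$.*

*(b) Conjecture 2 holds, $r=r(k)\le k^{\delta'}$ with $\delta'=\min\{\delta/12,1/120\}$, and $d\ge k^2$.*

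Both parts follow from one unconditional reduction. We have not tried to optimize its exponents.

**Theorem 6.** *There are universal constants $c>0$ and $r_0$, and for each $r\ge r_0$ an explicit pairwise uniform distribution $\mu^{(r)}$ of arity at most $r^7$, with the following property. Let $k\ge r^{120}$ and $d\ge r^{120}k$. Suppose that $\mathcal C_{r,k}$ has a learner of cost at most $c\,rk\ln(d/k)$ and running time $\tau$.*

*Then an algorithm running in time $\mathrm{poly}(d,\tau)$ selects an integer $n\in[k/5,\,r^2k]$, and solves the $(\mu^{(r)},r^{-11})$-problem on $n$ variables using $O(rk\ln(d)\ln^2 r)$ clauses. Its overall success probability is at least $0.9$.*

The proof constructs a realizable sample that looks like a sample with random labels. It has three steps.

In Section 4.1 we start from a matrix with independent entries, in which positive rows are slightly denser than negative rows. We halve the set of attributes repeatedly, keeping the true literals of a new planted assignment each time. Random halving would add fluctuations of order $\sqrt r$ to the final counts and destroy the margin. Pairwise uniformity, however, allows almost all of the fluctuation to point in the harmless direction. This plants an approximately correct formula while the matrix still looks unchanged.

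The labels can still be read from the row densities. In Section 4.2 we conceal them by adding irrelevant attributes. This step is statistical, and it works for up to order $rk\ln(d/k)$ rows.

In Section 4.3 we remove the remaining errors, using additional attributes that do not depend on the labels. Section 4.4 combines the steps.

Fix $r,k,d$ as in Theorem 6, and set

$$
\lambda=\frac dk,\qquad \kappa=\Big\lfloor\frac k4\Big\rfloor,\qquad m=\Big\lfloor\frac{r\kappa\ln\lambda}{128}\Big\rfloor,\qquad \alpha=r^{-11},
$$
$$
h=\lceil2\log_2r\rceil,\qquad q=2^h,\qquad M=q(r+5).
$$

We take $r_0$ large enough for all the numerical inequalities below. In particular, $r^2\le q<2r^2$ and $M\le3r^3$. Given labels $y\in\{\pm1\}^m$, let
$$p=\frac r\kappa,\qquad p_t=\frac{r+4y_t}{\kappa}.$$

### 4.1 Planting a Formula by Repeated Halving

We begin with a known distribution. Daniely et al. (2014) use it for the majority predicate, and its support satisfies the predicate studied by Austrin, Guruswami and Håstad (2017).

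**Lemma 7.** *For every $N\ge0$ there is a pairwise uniform distribution $\mu_N$ on $\{0,1\}^N$ under which $|z|\ge N/2-1$ always holds.*

**Proof.** The case $N=0$ is trivial. For odd $N$, output the all-ones string with probability $1/(N+1)$, and otherwise a uniform string of weight $(N-1)/2$. Then $\sum_i(2z_i-1)$ equals $N$ with probability $1/(N+1)$ and $-1$ otherwise. Its mean is $0$ and its second moment is $N$. By symmetry the bits are unbiased and uncorrelated, hence pairwise independent.

For even $N\ge2$, append an independent fair bit to a sample of $\mu_{N-1}$. ∎

Define $\mu^{(r)}=\mu_1\times\mu_2\times\dots\times\mu_M$. It is pairwise uniform and has arity $M(M+1)/2\le r^7$. A clause of this arity consists of one *block* of each length $1,\dots,M$.

Let $A_h=[q\kappa]$. For $i=h,\dots,1$, let $A_{i-1}$ be a uniformly random half of $A_i$, and let $\phi_i:A_{i-1}\to A_i\setminus A_{i-1}$ be a uniformly random bijection. Thus $|A_i|=2^i\kappa$. The sets $\{a,\phi_i(a)\}$ are the *pairs of level $i$*.

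For $0\le j\le i\le h$, $N\le M$ and a label $b\in\{\pm1\}$, the following procedure returns an $N$-element subset of $A_i$.

> **$\mathrm{Row}_j(i,N,b)$**
>
> 1. Draw a uniform $N$-subset $B$ of $A_i$. If $i=j$, or if $B$ contains a pair of level $i$, return $B$.
> 2. Draw $z\in\{0,1\}^N$, uniformly with probability $\alpha$ and from $\mu_N$ otherwise.
> 3. Let $N'=|z|$ if $b=+1$, and $N'=N-|z|$ if $b=-1$.
> 4. Let $T=\mathrm{Row}_j(i-1,N',b)$.
> 5. Draw a uniform $(N-N')$-subset $F$ of $A_{i-1}\setminus T$, and return $T\cup\phi_i(F)$.

For $j=0,\dots,h$, define a distribution $G_j$ on samples $(X,y)$ with $m$ rows and $q\kappa$ columns. Draw the sets $A_i$, the maps $\phi_i$, and uniform labels $y$. Then, independently for each $t$, draw $N_t\sim\mathrm{Bin}(q\kappa,p_t)$. If
$$|N_t-q(r+4y_t)|\le q,\tag{1}$$
let $X_t=\mathrm{Row}_j(h,N_t,y_t)$. Otherwise let $X_t$ be a uniform $N_t$-subset of $A_h$. Note that (1) implies $N_t\le M$.

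Under $G_h$, given $y$, the entries of $X$ are independent, and those in row $t$ are $\mathrm{Bernoulli}(p_t)$. At the other end, $G_0$ contains a nearly correct formula.

**Lemma 8.** *Under $G_0$, with probability at least $0.99$, the rule that predicts $+1$ exactly when $|X_t\cap A_0|\ge r$ errs on at most $r^{-10}m$ rows.*

**Proof.** Call a row *good* if it satisfies (1), no call at a level $i\ge1$ returns in Step 1, and every execution of Step 2 uses $\mu_N$.

Condition (1) fails with probability at most $2e^{-q/(3(r+4))}\le2e^{-r/4}$. At each level, $B$ contains a pair with probability at most $\binom N2/(|A_i|-1)\le M^2/\kappa$. A row therefore fails to be good with probability at most
$$2e^{-r/4}+h\Big(\frac{M^2}\kappa+\alpha\Big)\le\frac{r^{-10}}{100}.$$
By Markov's inequality it remains to show that good rows are labeled correctly.

For a good row let $n_i=|X_t\cap A_i|$. Since $\phi_i(F)$ is disjoint from $A_{i-1}$, the number $n_i$ is the argument $N$ of the call at level $i$. If $y_t=+1$, Lemma 7 gives $n_{i-1}\ge n_i/2-1$. By (1),
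$$n_0\ge N_t/q-2\ge r+1.$$
If $y_t=-1$, then $n_{i-1}\le n_i/2+1$, and so $n_0\le N_t/q+2\le r-1$. ∎

The next lemma shows that telling two consecutive distributions apart solves the planted CSP.

**Lemma 9.** *Let $j\in[h]$ and $n=2^{j-1}\kappa$. There is a polynomial-time sampler that uses at most $m$ clauses of the $(\mu^{(r)},\alpha)$-problem on $n$ variables. Its output has law $G_j$ if the clauses are uniform. It has law $G_{j-1}$ if they are planted, for any assignment $\sigma$.*

**Proof.** Draw $A_h,\dots,A_j$ and $\phi_h,\dots,\phi_{j+1}$. Draw also a uniform bijection $\psi$ from the $2n$ literals to $A_j$. Follow the definition of $G_j$, but answer each call $\mathrm{Row}_j(j,N,b)$ as follows.

If $N=0$, return the empty set. Otherwise draw a uniform $N$-subset $B$ of $A_j$, and return it if it contains the images of two complementary literals. If it does not, take the block of length $N$ from a fresh clause, negate its literals if $b=-1$, and return their image under $\psi$.

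Suppose the clauses are uniform. The image of the block is then uniform among the $N$-subsets with no complementary pair. This is the conditional law of the set $B$ that it replaces. Hence, for every $\psi$, the calls return independent uniform subsets of the required sizes, and the output has law $G_j$.

Suppose the clauses are planted for $\sigma$. Let $A_{j-1}$ be the image of the true literals, and let $\phi_j(\psi(l))=\psi(\bar l)$ for each true literal $l$. Since $\psi$ is uniform, $(A_{j-1},\phi_j)$ has its prescribed law. The test on $B$ is Step 1 of $\mathrm{Row}_{j-1}(j,N,b)$.

After the possible negation, the number $N'$ of true literals in the block has the law given by Steps 2 and 3. The variables of a planted clause are independent of its truth pattern. Given that pattern, the true literals therefore map to a uniform $N'$-subset $T$ of $A_{j-1}$. The false literals map to $\phi_j(F)$, where $F$ is a uniform $(N-N')$-subset of $A_{j-1}\setminus T$. These are Steps 4 and 5, so the output has law $G_{j-1}$. ∎

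### 4.2 Hiding the Labels

We now embed the columns of $X$ in a wider matrix $Z$. The method is rejection sampling, as is common in average-case reductions (see Brennan, Bresler and Huleihel, 2018).

Define two distributions on columns $v\in\{0,1\}^m$, and their likelihood ratio, by
$$P_y=\prod_{t=1}^m\mathrm{Bernoulli}(p_t),\qquad P=\mathrm{Bernoulli}(p)^m,\qquad L(v)=\frac{P_y(v)}{P(v)}.$$
Let $d_1=\lceil\kappa\sqrt\lambda\rceil$ and $\pi=2q\kappa/d_1$. Then $\pi\le2q/\sqrt\lambda\le1/2$.

> **$\mathrm{Hide}(X,y)$**
>
> For each position $i=1,\dots,d_1$:
>
> 1. With probability $\pi$, take the next unused column $v$ of $X$, or a fresh $v\sim P_y$ if none remains. Copy $v$ into position $i$ of $Z$ with probability $\min\{1,1/(\pi L(v))\}$, and discard it otherwise.
> 2. If position $i$ is still empty, fill it from the distribution proportional to $[P-\pi P_y]_+$.

To implement Step 2, draw $v\sim P$ repeatedly and accept with probability $[1-\pi L(v)]_+$. Each trial succeeds with probability at least $1-\pi$.

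Call a run *regular* if it satisfies three conditions, all of which can be checked efficiently.

- **(R1)** The columns of $X$ that were not copied contain at most $r^{-10}m$ ones in total.
- **(R2)** $Z$ contains at most $d_1r^5\ln\lambda$ ones.
- **(R3)** $\sum_t(r+|X_t|)^2\le r^7m$.

**Lemma 10.** *If $(X,y)\sim G_h$, then $Z$ is independent of $y$, and the run is regular with probability $1-O(1/r)$.*

**Proof.** Fix $y$. The columns taken in Step 1 are independent samples from $P_y$, so the columns of $Z$ are independent. Step 1 places a given vector $v$ with probability $\min\{\pi P_y(v),P(v)\}$. The remaining probability equals the total mass of $[P-\pi P_y]_+$. Each column of $Z$ thus has law
$$\min\{\pi P_y,P\}+[P-\pi P_y]_+=P.$$
This does not depend on $y$, which proves the first claim.

The expected number of ones in $Z$ is $d_1mp\le d_1r^2\ln\lambda$. Also $\mathbb E(r+|X_t|)^2=O(r^6)$. By Markov's inequality, (R2) and (R3) fail with probability $O(1/r)$.

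It remains to prove (R1). The number of columns taken in Step 1 is binomial with mean $2q\kappa$. All columns of $X$ are therefore taken, except with probability $2e^{-q\kappa/6}$. By the choice of $m$,
$$
\mathbb E_{P_y}[L]=\prod_{t=1}^m\Big(1+\frac{(p_t-p)^2}{p(1-p)}\Big)\le\exp\Big(\frac{32m}{r\kappa}\Big)\le\lambda^{1/4}.\tag{2}
$$
So a column that is taken is discarded with probability
$$\beta\le P_y[\pi L>1]\le\pi\lambda^{1/4}\le2q\lambda^{-1/4}.$$

The mean weight $\nu=\sum_tp_t$ of a column lies in $[1,2rm/\kappa]$, and so $\mathbb E|v|^2\le\nu^2+\nu\le2\nu^2$. By Cauchy–Schwarz, the expected number of ones in discarded columns of $X$ is at most
$$q\kappa\cdot\frac{2rm}\kappa\cdot\sqrt{2\beta}\le4q^{3/2}r\lambda^{-1/8}m\le12r^{-11}m.$$
The last step uses $\lambda\ge r^{120}$. Markov's inequality completes the proof. ∎

Equation (2) is the step that limits the number of rows, and it is where Winnow's bound appears.

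### 4.3 Removing the Errors

For fixed $r$, a constant fraction of the rows may be wrong. This can be far more than $k$ rows, so we cannot spend one relevant attribute on each. We instead use attributes that each correct many rows.

**Lemma 11.** *There is a polynomial-time map $Z\mapsto Z^+\in\{0,1\}^{m\times d}$, which does not depend on $X$ or $y$, with the following property. If the conclusion of Lemma 8 holds and the run of $\mathrm{Hide}$ is regular, then $(Z^+,y)$ is realizable.*

**Proof.** Let $g=\lceil r^5\ln\lambda\rceil$ and $s=\lceil\ln(\lambda)/\sqrt r\rceil$. Append $r$ all-ones columns to $Z$. View each column as the increasing list of rows in which it equals one. A *segment* is a set of between $1$ and $g$ consecutive entries of such a list.

For every column, every segment $I$ of it, and every $J\subseteq I$ with $|J|\le s$, create two attributes: the indicator of $J$ and the indicator of $I\setminus J$. These are the columns of $Z^+$. Pad with zero columns, or truncate, to obtain exactly $d$ columns.

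We first show that no truncation occurs in a regular run. For each segment, the number of choices of $J$ is at most
$$(eg/s)^s\le r^{6s}\le r^6\lambda^{6\ln(r)/\sqrt r}\le\lambda^{1/10}.$$
By (R2), the augmented matrix has at most $d_1g+rm\le2d_1g$ ones. A segment is determined by its first entry and its length, so there are at most $2d_1g^2$ segments. The number of attributes created is at most
$$4d_1g^2\lambda^{1/10}\le32\,\kappa\,r^{10}\lambda^{3/5}\ln^2\lambda\le d/2.$$
In particular, at least $k$ zero columns are added.

Next we construct the formula. Let $A$ be the set of columns of $Z$ copied from columns in $A_0$. Let $R$ consist of the rows misclassified in Lemma 8, together with the rows in which some uncopied column of $X$ equals one. By (R1), $|R|\le2r^{-10}m$. Every row outside $R$ is labeled correctly by the threshold $r$ on $A$.

In each column of $A$, *mark* the ones in rows of $R$. In each of the $r$ appended columns, mark the positive rows of $R$. Let $W$ and $W'$ be the total numbers of ones and of marks in these $|A|+r$ columns. By (R3) and Cauchy–Schwarz,
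$$W\le\sum_t(r+|X_t|)\le r^{7/2}m\le\kappa g,$$
$$W'\le\sum_{t\in R}(r+|X_t|)\le\sqrt{|R|\,r^7m}\le\sqrt2\,r^{-3/2}m\le\kappa s.$$

Partition each of these columns into segments greedily, closing a segment as soon as it has $g$ entries or $s$ marks. The total number of segments is at most
$$|A|+r+W/g+W'/s\le3\kappa+r\le k.$$

For each such segment $I$, let $J$ be its set of marks. Put the attribute $I\setminus J$ into $S$ if the segment comes from $A$. Put the attribute $J$ into $S$ if it comes from an appended column. Add zero columns until $|S|=k$.

A row outside $R$ has as many ones in $S$ as it had in $A$. A row in $R$ has exactly $r$ ones in $S$ if it is positive, and none if it is negative. Hence $f_S$ labels every row correctly. ∎

### 4.4 Combining the Three Steps

**Proof of Theorem 6.** Since $m\ge rk\ln(\lambda)/1000$, for small enough $c$ the learner has cost at most $m/4000$. Define a test on $(X,y)$ as follows. Run $\mathrm{Hide}$, and accept if the run is not regular. Otherwise apply the test of Proposition 3 to $(Z^+,y)$. Let $a_j$ be the probability of acceptance under $G_j$.

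Under $G_0$, the conclusion of Lemma 8 holds with probability at least $0.99$. When it does, either the run is irregular or, by Lemma 11, the sample $(Z^+,y)$ is realizable. Thus $a_0\ge0.99\cdot\frac23=0.66$.

Under $G_h$, Lemma 10 shows that $y$ is uniform and independent of $Z^+$. A union bound gives
$$a_h\le O(1/r)+0.01+e^{-0.08m}\le0.1.$$
It follows that $a_{j-1}-a_j\ge1/(2h)$ for some $j\in[h]$.

Each $G_j$ can be sampled without any clauses. Let $\gamma=1/(20h)$. By simulation, compute estimates $\hat a_0,\dots,\hat a_h$ that, with probability at least $0.96$, are all within $\gamma$ of the true values. Choose $j$ to maximize $\hat a_{j-1}-\hat a_j$. This difference is then at least $8\gamma$. Select $n=2^{j-1}\kappa$, which lies in $[k/5,r^2k]$.

Now run the sampler of Lemma 9, followed by the test, $O(h^2)$ times with fresh clauses and fresh randomness. With probability at least $0.96$, the frequency of acceptance is within $\gamma$ of $a_{j-1}$ in the planted case, and within $\gamma$ of $a_j$ in the uniform case. Comparing it with $(\hat a_{j-1}+\hat a_j)/2$ then gives the correct answer. The number of clauses used is $O(h^2m)$. ∎

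**Proof of Theorem 5.** Thresholds $r<r_0$ need no assumption. Fix $r-1$ relevant attributes to one. What remains is the class of disjunctions of $k-r+1$ out of $d-r+1$ attributes. It shatters a set of $(k-r+1)\lfloor\log_2(d/k)\rfloor$ points (Littlestone, 1988). On this set uniformly random labels are always realizable. Proposition 3 therefore forces the cost to be $\Omega(k\ln(d/k))$ for large $k$. Since $r_0$ is universal, decreasing $c$ covers these thresholds. Assume from now on that $r\ge r_0$, and that a learner of the stated cost exists.

(a) Given the $(\mu^{(r)},r^{-11})$-problem on $n'$ variables, let $k=\lfloor n'/r^2\rfloor$. For large $n'$, Theorem 6 applies and selects an $n$ with $n'/(6r^2)\le n\le n'$. Keep only the clauses whose variables are all among the first $n$. They are distributed as clauses of the same problem on $n$ variables. Each clause is kept with probability $\Omega_r(1)$, since the arity is fixed. We thus solve the problem in polynomial time with $O_r(n'\log n')$ clauses, for all large $n'$. This contradicts Conjecture 1.

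(b) The conditions of Theorem 6 hold because $\delta'\le1/120$ and $d\ge k^2$. For each $k$, fix as advice the parameters and a successful outcome of the estimation stage. This gives polynomial-size circuits for infinitely many $n$. Since $r\le k^{\delta/12}$ and $n\ge k/5$, for large $k$ the arity is at most $n^\delta$, the noise rate is at least $n^{-\delta}$, and the number of clauses is at most $n^{1+\delta}$. This contradicts Conjecture 2. ∎

**Corollary 12.** *Under Conjecture 1, no efficient learner of majorities of $k$ out of $d$ attributes has cost $O(k\log d)$. Under Conjecture 2, none has cost $O(k^{1+\delta'/2}\,\mathrm{polylog}\,d)$.*

**Proof.** Add $k-r$ attributes that are always one and $r-1$ that are always zero. An $r$-of-$k$ formula becomes a majority of $2k-1$ attributes. Apply Theorem 5 with $d=k^2$. Take $r$ to be a large constant for the first claim, and $r=\lfloor k^{\delta'}\rfloor$ for the second. ∎

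## 5. Low-Degree Lower Bound

We finish with an unconditional bound that covers all thresholds up to $k/2$. In this section $m$ is a free parameter and $p=(r-\frac12)/k$. Consider two distributions on samples with $m$ rows and $d$ columns, both with uniform labels.

- Under $\mathbb P_0$, all entries are $\mathrm{Bernoulli}(p)$, independent of each other and of the labels.
- Under $\mathbb P_1$, a uniform $k$-subset $S$ is drawn first. Independently for each row, its restriction to $S$ is a uniform string of weight $r$ if the label is positive, and of weight $r-1$ otherwise. The other entries are independent $\mathrm{Bernoulli}(p)$.

Given $S$, the examples under $\mathbb P_1$ are i.i.d. and labeled by $f_S$. A learner therefore distinguishes the two distributions through its error on held-out rows.

A function of the sample has *attribute degree* at most $D$ if it is a sum of functions that each depend on the labels and on at most $D$ columns. This includes all polynomials of degree $D$. It is an instance of the coordinate degree of Hopkins (2018) and Kunisky (2024).

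**Theorem 13.** *There is a universal $c>0$ such that the following holds. Let $1\le r\le k/2$, $1\le D\le k/2$, $d\ge k^4$, and $m\le c\,k\min\{r,k/D\}\ln d$. Then every $f$ of attribute degree at most $D$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le\sqrt2\,d^{-1/8}\sqrt{\mathrm{Var}_0f}.$$

The proof rests on a bound for the information that one example carries about a few relevant attributes.

**Lemma 14.** *Let $u\in\{r-1,r\}$ and $1\le a\le k/2$. Let $\chi_a$ be the $\chi^2$-divergence, from $\mathrm{Bernoulli}(p)^a$, of the first $a$ bits of a uniform string of weight $u$ in $\{0,1\}^k$. Then, for a universal constant $C$,*
$$\chi_a\le\frac a{rk}+\frac{Ca^2}{k^2}.$$

**Proof.** Let $\xi_i=(x[i]-p)/\sqrt{p(1-p)}$, and let $e_j=\mathbb E[\xi_1\cdots\xi_j]$ for a uniform string $x$ of weight $u$. By Parseval's identity and symmetry, $\chi_a=\sum_{j=1}^a\binom aje_j^2$. The first coefficient satisfies
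$$e_1^2=\frac1{4k^2p(1-p)}\le\frac1{rk}.$$

Let $b=\lfloor k/2\rfloor$. A uniform string of weight $u$ is a Bernoulli string conditioned on its weight. So the likelihood ratio of its first $b$ bits, at a string with $i$ ones, is
$$\frac{\mathbb P[\mathrm{Bin}(k-b,p)=u-i]}{\mathbb P[\mathrm{Bin}(k,p)=u]}.$$
The numerator is $O(r^{-1/2})$, since its binomial has variance at least $r/8$. The denominator is $\Omega(r^{-1/2})$ by Stirling's formula, since $|u-kp|=\frac12$. The ratio is thus bounded, and $\chi_b=O(1)$.

For $j\ge2$ we have $\binom aj\le(a/b)^2\binom bj$. Hence $\chi_a\le ae_1^2+(a/b)^2\chi_b$, which gives the claim. ∎

**Proof of Theorem 13.** Let $\Lambda=\mathbb E_S\Lambda_S$ be the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$, where $\Lambda_S$ is the ratio given $S$. Norms are taken in $L^2(\mathbb P_0)$.

Given the labels, the columns are independent under $\mathbb P_0$. Every function therefore has an orthogonal Efron–Stein decomposition $f=\sum_{A\subseteq[d]}f^{=A}$ over the columns (O'Donnell, 2014, Section 8.3). We have $f^{=A}=0$ for $|A|>D$. Also $\Lambda^{=\emptyset}=1$, since the labels have the same law in both models. By Cauchy–Schwarz,
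$$|\mathbb E_1f-\mathbb E_0f|^2\le\mathrm{Var}_0f\cdot\sum_{1\le|A|\le D}\|\Lambda^{=A}\|^2.$$

Fix $A$ with $|A|=a\le D$. If $A\not\subseteq S$, then $\Lambda_S^{=A}=0$. If $A\subseteq S$, then $\Lambda_S^{=A}$ is an orthogonal projection of the likelihood ratio, given $S$, of the labels and the columns in $A$. The rows are independent given $S$, so Lemma 14 yields
$$\|\Lambda_S^{=A}\|^2\le\exp\Big(m\Big(\frac a{rk}+\frac{Ca^2}{k^2}\Big)\Big)\le d^{a/4},$$
provided that $c\le1/(4(1+C))$.

The event $A\subseteq S$ has probability at most $(k/d)^a$. Using the triangle inequality and $d\ge k^4\ge16$, we conclude that
$$\sum_{1\le|A|\le D}\|\Lambda^{=A}\|^2\le\sum_{a=1}^D\binom da\Big(\frac kd\Big)^{2a}d^{a/4}\le\sum_{a\ge1}d^{-a/4}\le2d^{-1/4}.\qquad∎$$
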